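# The proper repair dimension at a fixed Littlestone dimension: a sharp count, the typical class, and a lower bound for almost every class from dimension three on

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class on $n$ points has proper repair dimension $\mathrm{PRD}\le n$, and the one-hot class reaches $n-1$ with Littlestone dimension $1$ [1]. We prove that, for every fixed $\ell\ge3$, almost every class of Littlestone dimension $\ell$ on $n$ points has $\mathrm{PRD}=n-o(n)$. For $\ell\ge4$ the deficit is $O((\log n)^{1/(\ell-3)})$. The threshold $3$ is exact: the proportion of classes with $\mathrm{PRD}=n-o(n)$ tends to $0$ at $\ell=1$ and to $1/2$ at $\ell=2$. The proof determines the typical class. For fixed $\ell\ge2$, all but an exponentially small fraction of the classes of dimension $\ell$ are translates of set systems in which no two members share $\ell$ points. The number of classes is $((\gamma_\ell+o(1))n)^{n^\ell/(\ell+1)!}$, with $\gamma_\ell$ explicit. We also answer the uniqueness question of [1].

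## 1. Introduction

**The dimensions.** We identify a concept on $[n]$ with the set of points it labels $1$. For a class $V$ put $V_{x,b}=\{h\in V:h(x)=b\}$. Li's *proper repair dimension* [2] is $0$ when $|V|=1$, and for larger $V$ it is

$$\mathrm{PRD}(V)=\min_{h\in V}\ \max\{1+\mathrm{PRD}(V_{x,b}) : b\ne h(x),\ V_{x,b}\neq\emptyset\}.$$

The *Littlestone dimension* [3] is $-1$ for the empty class and nonnegative otherwise. For every $d\ge0$ it satisfies

$$\mathrm{Ldim}(V)\le d\iff\text{every $x$ has a bit $b$ with }\mathrm{Ldim}(V_{x,b})\le d-1.\tag{1}$$

**What is known.** Li proves $\mathrm{Ldim}(V)\le \mathrm{PRD}(V)\le|V|-1$. The paper [1] adds that $\mathrm{PRD}\le n$, with equality only for the full class, and that the one-hot class has $(\mathrm{Ldim},\mathrm{PRD})=(1,n-1)$. Apart from the final query, PRD counts proper equivalence queries, and in that language the one-hot example goes back to Angluin [4]. General worst-case bounds appear in [5, 6].

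Counting results exist for the VC dimension. Alon, Moran and Yehudayoff [7, Theorem 11] show that there are $n^{\Theta(n^\ell)}$ classes of fixed VC dimension $\ell$. Balogh, Mészáros and Wagner [8] show that $n^{(1+o(1))\binom n\ell}$ of them are maximum classes. Sharper estimates are known for partial Steiner systems and matroids of fixed rank [9–12].

**What that leaves open.** The one-hot example is fragile: adding the empty concept lowers its PRD to $1$. The census in [1] finds separations rare on the smallest domains, and [1, Remark 6.3] asks whether the example is unique up to symmetry. One might therefore hope that, at a fixed Littlestone dimension, the domain bound can be greatly improved after discarding a few exceptional classes.

**What is settled here.** The hope is justified at $\ell=1$ and fails for every fixed $\ell\ge2$. Put

$$\gamma_2=\tfrac{1+\sqrt3}{2}\,e^{\sqrt3/2-3},\qquad \gamma_\ell=e^{-\ell}\quad(\ell\ge3).$$

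- **The typical class and the count** (Theorem 4.1). For $\ell\ge2$, almost every class of dimension $\ell$ is a translate of a family in which no two members share $\ell$ points. There are $((\gamma_\ell+o(1))n)^{n^\ell/(\ell+1)!}$ classes of dimension $\ell$.
- **The lower bound** (Theorem 5.1). For $\ell\ge3$, almost every class of dimension $\ell$ has $\mathrm{PRD}=n-o(n)$, even after any $\frac13\binom n{\ell-2}$ concepts are added. For $\ell\ge4$, almost every class itself has $\mathrm{PRD}\ge n-O((\log n)^{1/(\ell-3)})$.
- **The threshold** (Theorems 6.1 and 6.2). At $\ell=1$ almost every class has $\mathrm{PRD}=o(n)$, and the uniqueness question has a positive answer. At $\ell=2$ asymptotically half of the classes have $\mathrm{PRD}=n-o(n)$, and the other half have $\mathrm{PRD}\le n/2+o(n)$.
- **The census** (Theorem 7.1). For $\ell\ge2$, the same counting formula holds for each cell $(\mathrm{Ldim},\mathrm{PRD})=(\ell,p)$ with $\ell\le p\le n-1$.

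The constants $\gamma_\ell$ are those found for matroids of rank $\ell+1$ in [11, 12], and the lower estimate in the count is imported from that literature. What is new in Theorem 4.1 is the upper estimate for arbitrary Littlestone classes and the structure theorem. The plan of first obtaining approximate structure and then removing the defects goes back to work such as [14].

**Scope.** The dimension $\ell$ is fixed and $n\to\infty$. Implied constants may depend on $\ell$. Classes are counted on the labelled domain $[n]$, and "almost every" means a proportion tending to $1$. No claim is made for growing $\ell$.

## 2. Preliminaries

Induction from (1) gives

$$\mathrm{Ldim}(V)\le d\ \Longrightarrow\ |V|\le(n+1)^d\qquad(d\ge0),\tag{2}$$

because at most one concept avoids all $n$ restrictions chosen in (1).

A *translate* of $V$ is a class $V\triangle v=\{h\triangle v:h\in V\}$. Translation preserves both dimensions [1, Proposition 5.3]. Call $\mathcal H$ *centred* if $\mathrm{Ldim}(\mathcal H_{x,1})\le\ell-1$ for all $x$, and let $\mathcal C$ be the set of centred classes, including the empty one. Call $v$ a *centre* of $V$ if $V\triangle v$ is centred. By (1), a class has a centre exactly when its dimension is at most $\ell$.

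Our lower bounds use the standard adversary of [4, 5], in the form discussed in [6].

**Lemma 2.1.** *Let $g$ be a concept, $Y\subseteq[n]$ and $k\ge0$. Suppose that no member of $V$ agrees with $g$ on $Y$, but that on each subset of $Y$ of size at most $k$ some member does. Then $\mathrm{PRD}(V)\ge k$.*

*Proof.* Induct on $k$, the case $k=0$ being trivial. Given $h\in V$, take $x\in Y$ with $h(x)\ne g(x)$. The class $V_{x,g(x)}$ is nonempty and satisfies the hypothesis for $k-1$. □

We next encode a learner by its predictions. A *sequence* always has distinct points as its terms, and is also regarded as a set. A *table* $c$ assigns a set $c_\sigma\subseteq[n]\setminus\sigma$ to each sequence $\sigma$ of length less than $\ell$, with $c_\emptyset=\emptyset$. Put

$$\Delta_\sigma(h)=(h\setminus\sigma)\triangle c_\sigma .$$

Every concept *follows* the empty sequence, and $h$ follows $\sigma x$ if it follows $\sigma$ and $x\in\Delta_\sigma(h)$. Thus following $\sigma$ means having certain prescribed labels on $\sigma$. We shall often use this special case:

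> If no term of $\sigma$ lies in the set assigned to the prefix preceding it, then following $\sigma$ means containing $\sigma$. $(*)$

Let $\mathcal H_\sigma$ be the set of members of $\mathcal H$ that follow $\sigma$. We say that $\mathcal H$ *fits* $c$ if $|\mathcal H_\sigma|\le1$ whenever $|\sigma|=\ell$. The next lemma is a form of Littlestone's standard optimal algorithm [3].

**Lemma 2.2.** *If $\mathcal H$ fits a table, then $\mathrm{Ldim}(\mathcal H_\sigma)\le\ell-|\sigma|$ for all $|\sigma|\le\ell$. In particular, $\mathcal H$ is centred. Conversely, a centred class fits its* canonical table, *defined recursively by*

$$c_\sigma=\{x\notin\sigma:\mathrm{Ldim}((\mathcal H_\sigma)_{x,1})\ge\ell-|\sigma|\}.$$

*Proof.* The first assertion follows from (1) by downward induction on $|\sigma|$. At $x\in\sigma$ one restriction of $\mathcal H_\sigma$ is empty, and at $x\notin\sigma$ one restriction is $\mathcal H_{\sigma x}$.

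For the converse, centredness gives $c_\emptyset=\emptyset$ and $\mathrm{Ldim}(\mathcal H)\le\ell$. Suppose that $\mathrm{Ldim}(\mathcal H_\sigma)\le\ell-|\sigma|$. Then $\mathrm{Ldim}(\mathcal H_{\sigma x})\le\ell-|\sigma|-1$, by definition when $x\notin c_\sigma$ and by (1) when $x\in c_\sigma$. □

A *packing* is a class in which each $\ell$-set lies in at most one member. Packings are exactly the classes that fit the table with all entries empty, so they are centred. Write $M=n^\ell/(\ell+1)!$.

**Proposition 2.3** ([9, Theorem 10] for $\ell\ge3$; [12, Theorem 1.2] for $\ell=2$). *For $\ell\ge2$, at least $(\gamma_\ell n)^Me^{-o(n^\ell)}$ packings on $[n]$ have all their members of size greater than $\ell$.*

The first source, which builds on Keevash [10], counts sparse paving matroids of rank $\ell+1$. These are determined by their circuit-hyperplanes. The second counts linear spaces, which are determined by their lines of size at least three.

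## 3. The count

Throughout Sections 3–5, $\ell\ge2$.

**Theorem 3.1.**

(a) $|\mathcal C|=(\gamma_\ell n)^Me^{o(n^\ell)}$.

(b) *For each $\rho\in(0,1)$ there is $\kappa>0$ such that the following holds for large $n$. If $\mathcal F$ is a family of at least $\rho\binom n{\ell+1}$ sets of size $\ell+1$, then $|\mathcal H\cap\mathcal F|\ge\kappa n^\ell$ for all but an $e^{-\kappa n^\ell}$ fraction of $\mathcal H\in\mathcal C$.*

(c) *If $\ell=2$, almost every $\mathcal H\in\mathcal C$ has at least $(\sqrt3-1-o(1))M$ members of size three and at least $(2-\sqrt3-o(1))M/2$ of size four.*

Let $K=\{\ell+1\}$ for $\ell\ge3$ and $K=\{3,4\}$ for $\ell=2$. Put $\lambda=n^{-1/(\ell+1)!}$. For $k\in K$ the falling factorial $(k)_\ell$ equals $(k-\ell)(\ell+1)!$, so $\lambda^{(k)_\ell}=n^{\ell-k}$.

Given a table, let $w(h)$ be the number of sequences of length $\ell$ that $h$ follows. Call $h$ *regular* if $|h|\in K$ and $h$ follows every sequence of $\ell$ of its own points.

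**Lemma 3.2.** *There is $\eta\in(0,1)$ such that, uniformly over all tables,*

$$\sum_{h\subseteq[n]\text{ irregular}}\lambda^{(1-\eta)w(h)}=o(n^\ell).$$

*Proof.* Let $t(h)$ be the minimum of $|\sigma|+|\Delta_\sigma(h)|$ over the sequences $\sigma$ of length less than $\ell$ that $h$ follows. The pair $(\sigma,\Delta_\sigma(h))$ determines $h$, so at most $\ell n^t$ concepts have $t(h)=t$.

For such a concept, each followed sequence of length $i<\ell$ has at least $t-i$ followed extensions by one point. Hence $w(h)\ge(t)_\ell$. If $t\ge\ell$, equality forces $|\Delta_\sigma(h)|=t-|\sigma|$ at every followed $\sigma$ of length less than $\ell$. We split the sum into three parts.

*Concepts with $t\notin K$.* They contribute at most $\ell\sum_{t\notin K}n^{f_\eta(t)}$, where

$$f_\eta(t)=t-\frac{1-\eta}{\ell+1}\binom t\ell .$$

We have $f_0(t)<\ell$ for $t\le\ell$, while $f_0(\ell+1)=\ell$ and $f_0(\ell+2)=(\ell+2)/2$. For $t\ge\ell+2$ and $\eta\le1/8$,

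$$f_\eta(t+1)-f_\eta(t)\le1-\tfrac78\cdot\tfrac{\ell(\ell+2)}6\le-\tfrac16 .$$

So $f_0(t)<\ell$ outside $K$, and the sum is at most a constant times its largest term with $t\le\ell+3$.

*Concepts with $t\in K$ and $w(h)>(t)_\ell$.* For each $t$ they contribute at most $\ell n^t\lambda^{(1-\eta)((t)_\ell+1)}$. At $\eta=0$ this is $\ell\lambda n^\ell$.

*Irregular concepts with $t\in K$ and $w(h)=(t)_\ell$.* Here $|h|=t$, and $|c_\sigma|\le2t$ at every followed $\sigma$ of length less than $\ell$. Some sequence of $\ell$ points of $h$ is not followed. Let $\sigma$ be its longest followed prefix and $y$ its next term. Then $y\in c_\sigma$. Choosing $\sigma$, then $y$, then the rest of $h$, we find only $O(n^{t-1})$ such concepts. They contribute $O(n^{t-1}\lambda^{(1-\eta)(t)_\ell})$, which at $\eta=0$ is $O(n^{\ell-1})$.

The finitely many exponents in these bounds are continuous in $\eta$ and less than $\ell$ at $\eta=0$. Any small enough $\eta>0$ therefore works. □

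A *block system* is a packing $\mathcal B$ whose members, called *blocks*, have sizes in $K$. A tuple in $[n]^\ell$ is *covered* if its entries are distinct and lie in one block. Let $u(\mathcal B)$ be the number of uncovered tuples. Call $\mathcal B$ *dense* if $u(\mathcal B)\le\delta n^\ell$, where $\delta=(\ln n)^{-1/2}$. Define its *weight* by

$$\omega(\mathcal B)=\prod_{B\in\mathcal B}n^{\ell-|B|},\qquad\text{so that}\qquad\lambda^{-u(\mathcal B)}=n^M\omega(\mathcal B).$$

For centred $\mathcal H$, let $\mathcal B(\mathcal H)$ consist of the members that are regular for the canonical table. This is a block system, since two regular members sharing $\ell$ points would follow the same sequence.

**Lemma 3.3.** *At most $n^M\exp(-\Omega(n^\ell\sqrt{\ln n}))$ centred classes have $\mathcal B(\mathcal H)$ not dense. Each dense system $\mathcal B$ equals $\mathcal B(\mathcal H)$ for at most $n^M\omega(\mathcal B)e^{o(n^\ell)}$ centred classes.*

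*Proof.* Fix the canonical table and $\mathcal B=\mathcal B(\mathcal H)$. Write $u=u(\mathcal B)$ and $\mu=\lambda^{1-\eta}$. Every covered tuple is followed by a block, so the values $w(h)$ of the irregular members sum to at most $u$. By Lemma 3.2, the number of choices for these members is at most

$$\mu^{-u}\prod_{h\text{ irregular}}(1+\mu^{w(h)})\le\lambda^{\eta u}\,n^M\omega(\mathcal B)\,e^{o(n^\ell)}.\tag{3}$$

There are $e^{O(n^\ell)}$ tables, and

$$\sum_{\mathcal B}\omega(\mathcal B)\le\prod_{k\in K}(1+n^{\ell-k})^{n^k}\le e^{2n^\ell}.$$

Summing (3) over all tables and all systems with $u>\delta n^\ell$ proves the first assertion.

Now let $\mathcal B$ be dense. If $|\sigma|=\ell-1$ and $x\in c_\sigma$, then $\sigma x$ is uncovered, because a block containing it would fail to follow it. So the last layer of the table has at most $2^u$ possibilities. The other layers have $2^{O(n^{\ell-1})}$. Both numbers are $e^{o(n^\ell)}$, and (3) gives the second assertion. □

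Fix $\rho\in(0,1)$ and a family $\mathcal F$ of $\lfloor\rho\binom n{\ell+1}\rfloor$ sets of size $\ell+1$. Its members have *type* 1, and the other $(\ell+1)$-sets have type 2. When $\ell=2$, the $4$-sets have type 3. The *profile* of a block system is $a=(a_1,a_2,a_3)$, where its blocks of type $j$ cover $a_jn^\ell$ tuples. Put

$$\Psi(a)=a_1\ln\frac\rho{a_1}+a_2\ln\frac{1-\rho}{a_2}-\ell(a_1+a_2)-\frac{a_3}2\bigl(\ln(2a_3)+5\bigr),$$

extended continuously to zero coordinates. The next proof adapts the random ordering of blocks used by Kwan [13] and by Kwan, Sah and Sawhney [12].

**Lemma 3.4.** *The dense systems of profile $a$ have total weight at most $\exp(M\Psi(a)+o(n^\ell))$, uniformly in $a$ and $\mathcal F$.*

*Proof.* Let $\mathcal P$ be the set of these systems, which we may assume nonempty. Each has $m_j$ blocks of type $j$, where $(m_1,m_2,m_3)=(a_1M,a_2M,a_3M/2)$. The total is $m=\Theta(n^\ell)$. Let $k_j$ be the size of a set of type $j$, and put

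$$s_j=\binom{k_j}\ell,\qquad g_j=\rho_j\frac{n^{k_j}}{k_j!},\qquad(\rho_1,\rho_2,\rho_3)=(\rho,1-\rho,1).$$

Choose a uniform member of $\mathcal P$ and list its blocks in uniform random order $B_1,\dots,B_m$. Let $A_i$ count the sets of the same type as $B_i$ that share no $\ell$-set with an earlier block. Revealing first the types and then the blocks, the chain rule for entropy gives

$$\ln(|\mathcal P|\,m!)\le\ln\frac{m!}{\prod_jm_j!}+\sum_i\mathbb E\ln A_i .$$

Condition on the system and on $B_i$, of type $j$. For all but $o(n^{k_j})$ sets of size $k_j$, the $\ell$-subsets lie in $s_j$ distinct blocks other than $B_i$. Indeed, at most $\delta n^{k_j}$ sets contain an uncovered $\ell$-set. Only $O(n^{k_j-1})$ share $\ell+1$ points with some block or $\ell$ points with $B_i$.

Given $s_j$ blocks other than $B_i$, the probability that all come after $B_i$ is at most $\tau_i^{s_j}$, where $\tau_i=(m-i)/(m-1)$. Hence, for fixed $\theta>0$ and large $n$, the conditional expectation of $A_i$ is at most $g_j(\tau_i^{s_j}+\theta)$.

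The block $B_i$ has type $j$ with probability $m_j/m$. The average over $i$ of $\ln(\tau_i^{s}+\theta)$ tends to $\int_0^1\ln(\tau^s+\theta)\,d\tau$, which tends to $-s$ as $\theta\to0$. Jensen's inequality and $\ln m_j!\ge m_j\ln m_j-m_j$ therefore give

$$\ln|\mathcal P|\le\sum_jm_j\Bigl(\ln\frac{g_j}{m_j}+1-s_j\Bigr)+o(n^\ell).$$

Adding $\ln\omega=\sum_jm_j(\ell-k_j)\ln n$ turns the right side into $M\Psi(a)+o(n^\ell)$. □

*Proof of Theorem 3.1.* We maximise $\Psi$ over nonnegative $a$ with $a_1+a_2+a_3=1$, where $a_3=0$ if $\ell\ge3$. For fixed $q=a_1+a_2$, the first two terms of $\Psi$ sum to at most $-q\ln q$, with equality only at $a_1=\rho q$. For $\ell\ge3$ we have $q=1$, and the maximum is $-\ell$.

For $\ell=2$ we are left with the optimisation that also arises in [12], that of

$$-q\ln q-2q-\tfrac{1-q}2\bigl(\ln(2-2q)+5\bigr).$$

Its derivative is $\frac12\ln((2-2q)/q^2)$. So its unique maximum is at $q=\sqrt3-1$, with value $\ln\gamma_2$.

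In every case $\Psi$ has a unique maximiser $a^*$, with $\Psi(a^*)=\ln\gamma_\ell$ and $a_1^*>0$. There are polynomially many profiles, and those of dense systems have coordinate sum $1-o(1)$. Lemmas 3.3 and 3.4 now give the upper bound in (a), and Proposition 2.3 gives the lower bound.

By compactness, the same estimates show that the profile of $\mathcal B(\mathcal H)$ lies in any fixed neighbourhood of $a^*$ for all but an $e^{-\Omega(n^\ell)}$ fraction of $\mathcal C$, uniformly in $\mathcal F$. This proves (c). It also proves (b), after passing to a subfamily of the prescribed size. □

## 4. Structure: the typical class is a translated packing

**Theorem 4.1.** *Fix $\ell\ge2$. All but a $2^{-\Omega(n)}$ fraction of the centred classes are packings. A uniform class of Littlestone dimension $\ell$ on $[n]$ is within total variation distance $2^{-\Omega(n)}$ of a uniform translate of a uniform packing. The number of classes of dimension $\ell$ is*

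$$\bigl((\gamma_\ell+o(1))\,n\bigr)^{n^\ell/(\ell+1)!}.$$

We shall delete one point from some members of a class that is not a packing. This loses little information and makes room for many new members.

Let $\mathcal H$ be centred, with canonical table $c$. An $(\ell-1)$-set is *clean* if $c_\sigma=\emptyset$ for every sequence $\sigma$ of its points, of any length. Otherwise it is *defective*. For a point $y$, let $d_y$ be the number of defective sets containing $y$. Let $\mathcal Q_y$ be the family of $\ell$-sets $Q\ni y$ such that $Q\setminus\{y\}$ is clean but $Q$ contains a defective set.

**Lemma 4.2.** *For large $n$, if $\mathcal B(\mathcal H)$ is dense and $\mathcal H$ is not a packing, then some $y$ has $d_y\ge1$ and $|\mathcal Q_y|\ge nd_y/(2\ell^2)$.*

*Proof.* The family $\mathcal D$ of defective sets is nonempty, since some entry of $c$ is nonempty.

Suppose that $|\sigma|=i<\ell$ and $x\in c_\sigma$. By regularity, a block containing $\sigma$ follows $\sigma$ and does not contain $x$. It therefore lies in $\mathcal H_{\sigma x}$, which has $O(n^{\ell-i-1})$ members by (2). So at least half of the $n^{\ell-i}$ tuples beginning with $\sigma$ are uncovered. Thus at most $2\delta n^i$ sequences of length $i$ have a nonempty entry, and $|\mathcal D|=o(n^{\ell-1})$.

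Join two $(\ell-1)$-sets when they differ by one exchange. This Johnson graph has second smallest Laplacian eigenvalue $n$ (see [15]). The number of edges leaving $\mathcal D$ is therefore at least

$$n|\mathcal D|\Bigl(1-|\mathcal D|\big/\tbinom n{\ell-1}\Bigr)\ge n|\mathcal D|/2 .$$

An edge from a defective $J$ to a clean $J'$ gives $Q=J\cup J'\in\mathcal Q_y$, where $\{y\}=J\setminus J'$. Each pair $(y,Q)$ arises at most $\ell-1$ times. Since $\sum_yd_y=(\ell-1)|\mathcal D|$, we obtain

$$\sum_y|\mathcal Q_y|\ge\frac n{2\ell^2}\sum_yd_y .$$

As $\mathcal Q_y$ is empty when $d_y=0$, the lemma follows. □

Fix $y$ with $d_y\ge1$. Call a sequence $\pi$ *linked* if it avoids $y$, has length at most $\ell-2$, and satisfies $y\notin c_\pi$ and $y\in c_{\pi x}$ for some $x$. Choose one such $x=x_\pi$, which is necessarily different from $y$. Because $c_\emptyset=\emptyset$, every $\sigma$ with $y\in c_\sigma$ has a linked prefix.

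**Lemma 4.3.**

(a) *For linked $\pi$, we have $|\mathcal H_{\pi y}\triangle\mathcal H_{\pi x_\pi}|=O(n^{\ell-2-|\pi|})$.*

(b) $\sum_{\pi\text{ linked}}n^{\ell-2-|\pi|}=O(d_y)$.

(c) *For each $Q\in\mathcal Q_y$ there is a linked $\pi$ such that every concept containing $Q$ follows $\pi y$.*

*Proof.* (a) Write $x=x_\pi$ and $r=\ell-|\pi|-1$. The intersection $I=\mathcal H_{\pi x}\cap\mathcal H_{\pi y}$ equals $(\mathcal H_{\pi x})_{y,1}$. It has dimension at least $r$, because $y\in c_{\pi x}$. It is also a restriction of $\mathcal H_{\pi y}$ at $x$. Both $\mathcal H_{\pi x}$ and $\mathcal H_{\pi y}$ have dimension at most $r$, so by (1) the complement of $I$ in each has dimension at most $r-1$. Apply (2).

(b) Suppose that a clean set contained $\pi\cup\{y\}$. Then $c_\pi=\emptyset$, so $I=(\mathcal H_{\pi y})_{x,1}$. Hence $x\in c_{\pi y}$, a contradiction. Thus all $\binom{n-|\pi|-1}{\ell-2-|\pi|}$ sets of size $\ell-1$ containing $\pi\cup\{y\}$ are defective. Each defective set contains only $O(1)$ sequences, which gives the bound.

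(c) Take a shortest sequence $\sigma$ from $Q$ with $c_\sigma\ne\emptyset$, and take $x\in c_\sigma$. Since $Q\setminus\{y\}$ is clean, $y\in\sigma$. Let $\pi$ be $\sigma$ with $y$ deleted. The entries of $c$ at all prefixes of $\pi$, including $\pi$, are empty.

By $(*)$, both $(\mathcal H_\sigma)_{x,1}$ and $(\mathcal H_{\pi x})_{y,1}$ consist of the members containing $\sigma\cup\{x\}$. As $|\pi x|=|\sigma|$, it follows that $y\in c_{\pi x}$. So $\pi$ is linked, and $(*)$ shows that every concept containing $Q$ follows $\pi y$. □

Define

$$R=\bigcup_{\pi\text{ linked}}\mathcal H_{\pi y},\qquad \mathcal H^*=(\mathcal H\setminus R)\cup\{h\setminus\{y\}:h\in R\}.$$

A member of $\mathcal H^*$ that contains $y$ lies in $\mathcal H\setminus R$, so it follows no linked sequence under $c$. By Lemma 4.3(c), no member of $\mathcal H^*$ contains a set of $\mathcal Q_y$.

**Lemma 4.4.** *For every $\mathcal Q\subseteq\mathcal Q_y$, the class $\mathcal H^*\cup\mathcal Q$ is centred. Together with $y$ and $O(d_y\log n)$ further bits, it determines $\mathcal H$ and $\mathcal Q$.*

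*Proof.* *The class $\mathcal H^*$ is centred.* Put $c^*_\sigma=c_\sigma\setminus\{y\}$. Let $g\in\mathcal H^*$ be the image of $h\in\mathcal H$. If $y\notin g$, then under $c^*$ it follows only sequences avoiding $y$, and $h$ follows these under $c$. If $y\in g$, then $g=h$ follows no $\sigma$ with $y\in c_\sigma$ under $c$, so it follows the same sequences under both tables. Hence $\mathcal H^*$ fits $c^*$.

*The sets of $\mathcal Q$ can be added.* Let $Q\in\mathcal Q_y$, let $S\subsetneq Q$, and let $x\notin S$. Order $S\cup\{x\}$ by listing $S\setminus\{y\}$ first, then $x$, and finally $y$ if $y\in S$. Observation $(*)$ applies to this sequence under $c^*$, because $Q\setminus\{y\}$ is clean and no entry of $c^*$ contains $y$. By Lemma 2.2, the members of $\mathcal H^*$ containing $S\cup\{x\}$ form a class of dimension at most $\ell-|S|-1$.

Induction on length now shows that the canonical table $c'$ of $\mathcal H^*$ has an empty entry at every sequence of fewer than $\ell$ points of $Q$. Under $c'$, the only sequences of length $\ell$ that $Q$ follows are its own orderings. Any concept following one of these contains $Q$. No other member of $\mathcal H^*\cup\mathcal Q$ contains $Q$, so this class fits $c'$.

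*Recovery.* For each linked $\pi$, record $\pi x_\pi$ and the labels that following it under $c$ prescribes. By Lemma 4.3(b), this takes $O(d_y\log n)$ bits. The members of $\mathcal H^*\cup\mathcal Q$ that contain $y$ and follow a linked sequence are exactly those of $\mathcal Q$. So we recover $\mathcal Q$ and $\mathcal H^*$.

Now add $y$ to every member of $\mathcal H^*$ that follows some $\pi x_\pi$, and call the result $\mathcal H^\circ$. Put $R'=\bigcup_\pi\mathcal H_{\pi x_\pi}$. The composite map $\mathcal H\to\mathcal H^*\to\mathcal H^\circ$ is onto and fixes every member outside $R\triangle R'$. By Lemma 4.3(a) and (b), $|R\triangle R'|=O(d_y)$.

Thus $\mathcal H\triangle\mathcal H^\circ$ has $O(d_y)$ members, each of the form $g$ or $g\triangle\{y\}$ with $g\in\mathcal H^*$. By (2), listing them takes another $O(d_y\log n)$ bits. □

*Proof of Theorem 4.1.* By Lemma 3.3 and Theorem 3.1(a), the centred classes whose block system is not dense form an $e^{-\Omega(n^\ell)}$ fraction of $\mathcal C$. To each remaining class that is not a packing, assign a point $y$ from Lemma 4.2.

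Suppose that $Z_{y,d}$ classes are assigned $y$ and have $d_y=d$. Counting the pairs $(\mathcal H,\mathcal Q)$ by Lemma 4.4 gives

$$Z_{y,d}\,2^{nd/(2\ell^2)}\le|\mathcal C|\,n^{O(d)}.$$

Summing over $y$ and $d\ge1$ proves the first assertion.

The map $(\mathcal H,v)\mapsto\mathcal H\triangle v$ sends $\mathcal C\times2^{[n]}$ onto the classes of dimension at most $\ell$. If $\mathcal B(\mathcal H)$ is dense, the image has more than $2(n+1)^{\ell-1}$ members. By (2), its dimension is then exactly $\ell$, and at each point only one restriction has smaller dimension. So its centre, and hence its preimage, is unique. The other assertions now follow from the first and from Theorem 3.1(a). □

## 5. The lower bound

**Theorem 5.1.** *Fix $\ell\ge3$ and $\varepsilon>0$. Almost every class $\mathcal H$ of Littlestone dimension $\ell$ on $[n]$ has the following properties.*

(a) *Every class $\mathcal H'\supseteq\mathcal H$ on $[n]$ with $|\mathcal H'\setminus\mathcal H|\le\frac13\binom n{\ell-2}$ has $\mathrm{PRD}(\mathcal H')\ge(1-\varepsilon)n$. In particular, this holds for $\mathcal H$ itself.*

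(b) *If $\ell\ge4$, then $\mathrm{PRD}(\mathcal H)\ge n-C_\ell(\log n)^{1/(\ell-3)}$, where $C_\ell$ depends only on $\ell$.*

By Theorem 4.1 and translation invariance, it is enough to consider a uniform packing $\mathcal H$. Sets of size less than $\ell$ do not affect the packing condition. Each therefore belongs to $\mathcal H$ with probability $1/2$, independently of the others and of all larger members.

**Lemma 5.2.** *For $\ell\ge2$ and $\varepsilon\in(0,1)$ there is $\kappa>0$ such that the following holds in almost every packing $\mathcal H$. For all but at most $\varepsilon\binom n{\ell-2}$ of the $(\ell-2)$-sets $S$, every $U\subseteq[n]\setminus S$ with $|U|\ge\varepsilon n$ contains at least $\kappa n^2$ triples $T$ with $S\cup T\in\mathcal H$.*

*Proof.* Choose more than $\varepsilon\binom n{\ell-2}$ sets $S$, each with a disjoint set $U_S$ of size at least $\varepsilon n$. There are $e^{O(n^{\ell-1})}$ such choices. The sets $S\cup T$, with $T$ a triple in $U_S$, form a family $\mathcal F$ with

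$$|\mathcal F|\ge\varepsilon\binom n{\ell-2}\binom{\lceil\varepsilon n\rceil}3\Big/\binom{\ell+1}3\ge\rho\binom n{\ell+1}$$

for a constant $\rho>0$. By Theorem 3.1(b) and a union bound, almost every centred class has at least $\kappa n^\ell$ members in every such $\mathcal F$. By Theorem 4.1, so does almost every packing. A packing violating the lemma would have fewer than $\binom n{\ell-2}\kappa n^2\le\kappa n^\ell$ members in one of these families. □

*Proof of Theorem 5.1.* Suppose that $S\notin V$, that $r\le n-|S|$, and that every $r$-subset of $[n]\setminus S$ contains some $T$ with $S\cup T\in V$. Lemma 2.1, with $g=S$ and $Y=[n]$, gives

$$\mathrm{PRD}(V)\ge n-|S|-r.\tag{4}$$

(a) We may assume $\varepsilon<1/10$. Almost every packing omits at least $0.49\binom n{\ell-2}$ sets of size $\ell-2$. One of these lies outside $\mathcal H'$ and is not exceptional in Lemma 5.2, applied with $\varepsilon/2$. Use (4) with $V=\mathcal H'$ and $r=\lceil\varepsilon n/2\rceil$.

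(b) Let $r=\lceil C(\log n)^{1/(\ell-3)}\rceil$, with $C$ so large that $\binom r{\ell-2}\ge3r\log_2n$. Fix a point $x$ and an $r$-set $U$ avoiding it. The probability that no $(\ell-2)$-subset $T$ of $U$ has $\{x\}\cup T\in\mathcal H$ is $2^{-\binom r{\ell-2}}\le n^{-3r}$. There are at most $n^{r+1}$ pairs $(x,U)$, so in almost every packing this happens for none of them. Almost every packing also omits some singleton $S$. Apply (4). □

## 6. Sharpness: dimensions one and two

Let $N_n(\ell,p)$ be the number of classes on $[n]$ with $(\mathrm{Ldim},\mathrm{PRD})=(\ell,p)$. Write $b_m$ for the Bell numbers and ${m\brace j}$ for the Stirling numbers of the second kind.

**Theorem 6.1.** *We have*

$$N_n(1,1)=\binom{2^n}2+2^n(b_{n+1}-2^n),\qquad N_n(1,p)=2^n{n+1\brace p+2}\quad(p\ge2).$$

*For $n\ge3$, the cell $(1,n-1)$ consists exactly of the translates of the one-hot class. Almost every class of Littlestone dimension one has $\mathrm{PRD}=o(n)$.*

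*Proof.* For $\ell=1$, a centred class consists of $k$ disjoint nonempty sets, possibly together with $\emptyset$. Assume that it has at least two members. If $\emptyset$ is present, choosing it shows that $\mathrm{PRD}=1$. Otherwise $\mathrm{PRD}=k-1$, by Lemma 2.1 with $g=\emptyset$, $Y=[n]$ and by Li's upper bound.

A class of dimension one with at least three members has a unique centre, its coordinatewise majority. There are ${n+1\brace k+1}$ families of $k$ disjoint nonempty subsets of $[n]$. Counting the two-member classes separately gives both formulas. If $k=n$, the sets are the singletons.

Finally, for $j\ge\varepsilon n$ we have ${n+1\brace j}\le j^{n+1}/j!\le n^{(1-\varepsilon+o(1))n}$, whereas $b_{n+1}=n^{(1-o(1))n}$. □

This answers the question in [1, Remark 6.3].

**Theorem 6.2.** *Almost every class $\mathcal H$ of Littlestone dimension two has a unique centre, and the proportion that contain their centre tends to $1/2$. For each $\varepsilon>0$, almost every such class satisfies*

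$$\begin{cases}\mathrm{PRD}(\mathcal H)\ge(1-\varepsilon)n&\text{if the centre is absent},\\[2pt] \bigl(\frac{1+\sqrt3}6-\varepsilon\bigr)n\le\mathrm{PRD}(\mathcal H)\le\bigl(\frac12+\varepsilon\bigr)n&\text{if it is present}.\end{cases}$$

*Proof.* Uniqueness was shown in the proof of Theorem 4.1. We may work with a uniform packing, with centre $\emptyset$, which is present with probability $1/2$. If it is absent, apply Lemma 5.2 and (4) with $S=\emptyset$.

*The upper bound.* Put $E_x=\{z\ne x:\{x,z\}\in\mathcal H\}$. If $\emptyset\in\mathcal H$, choosing it and then applying Li's bound gives

$$\mathrm{PRD}(\mathcal H)\le\max_x|\mathcal H_{x,1}|\le\max_x\frac{n+1+|E_x|}2 .$$

It suffices to show that almost every packing has $|E_x|<\varepsilon n$ for all $x$.

For $x\ne y$, let $s(x,y)$ count the pairs $\{z,z'\}\subseteq[n]\setminus\{x,y\}$ for which

$$\{x,z\},\ \{x,z'\},\ \{y,z,z'\}\in\mathcal H .$$

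By the packing condition, the pairs counted by $s(x,y)$ or $s(y,x)$ are pairwise disjoint. Exchanging $x$ and $y$ in the three sets belonging to one such pair leaves the same five pairs covered. The result is a packing in which that pair has moved from one count to the other and all other pairs are counted as before.

These exchanges are commuting involutions. On each of their orbits, $s(x,y)$ is therefore binomial with parameters $s(x,y)+s(y,x)\le n/2$ and $1/2$. By Hoeffding's inequality, almost every packing satisfies

$$s(x,y)\le s(y,x)+n^{2/3}\le|E_y|+n^{2/3}\qquad\text{for all }x\ne y.$$

Also $\sum_y|E_y|\le u(\mathcal B(\mathcal H))=o(n^2)$ in almost every packing. The number of three-element members inside $E_x$ is at most $\sum_ys(x,y)$, and so is $o(n^2)$, uniformly in $x$. Lemma 5.2 now forces $|E_x|<\varepsilon n$.

*The lower bound.* Put $\alpha=(1+\sqrt3)/6$, and let $q_x\le n$ count the members of size at least two that contain $x$. By Theorem 3.1(c), almost every packing has

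$$\sum_xq_x\ge\bigl(3(\sqrt3-1)+2(2-\sqrt3)-o(1)\bigr)\frac{n^2}6=(\alpha-o(1))n^2 .$$

So $\Omega(n)$ points have $q_x\ge(\alpha-\varepsilon)n+1$. The singletons are independent of these numbers, so with probability tending to $1$ some such point has $\{x\}\notin\mathcal H$. The members containing $x$ are disjoint outside $x$. Lemma 2.1, with $g=\{x\}$ and $Y=[n]$, gives $\mathrm{PRD}(\mathcal H)\ge q_x-1$. □

**Remark 6.3 (open questions).** When the centre is present, Theorem 6.2 leaves the constant between $0.455\ldots$ and $0.5$. For $\ell\ge3$, we do not determine the true order of the typical deficit $n-\mathrm{PRD}$.

## 7. The cells of the census

For $n>\ell$, the bounds of [1, 2] allow only the cells with $\ell\le p\le n-1$. From dimension two on, every one of them is large.

**Theorem 7.1.** *For fixed $\ell\ge2$, uniformly over $\ell\le p\le n-1$,*

$$N_n(\ell,p)=\bigl((\gamma_\ell+o(1))\,n\bigr)^{n^\ell/(\ell+1)!}.$$

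*Proof.* The upper bound follows from Theorem 4.1. For the lower bound, take a nonempty packing $\mathcal B$ on $[n-1]$ with all members of size greater than $\ell$. Proposition 2.3 supplies $(\gamma_\ell n)^Me^{-o(n^\ell)}$ of these. Put

$$\mathcal H=\mathcal B\ \cup\ \{S\subseteq[n-1]:|S|<\ell\}\ \cup\ \{\{j,n\}:j\in[p]\}.$$

This is a packing, and it determines $\mathcal B$. It realises every labelling of an $\ell$-subset of a member of $\mathcal B$, so its Littlestone dimension is exactly $\ell$. Lemma 2.1, with $g=\{n\}$ and $Y=[p]\cup\{n\}$, gives $\mathrm{PRD}(\mathcal H)\ge p$.

For the reverse inequality, let the learner hold the set $P$ of points revealed so far, for as long as $n\notin P$ and $|P|<\ell$. Each elimination then reveals a new point with label $1$. If the first point is $n$, then $p$ concepts remain and at most $p-1$ further eliminations occur. Otherwise a single concept remains as soon as $n\in P$ or $|P|=\ell$. This takes at most $\ell\le p$ eliminations. □

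## 8. Verification

The proofs above are not machine-checked, and none relies on a computation. Besides standard facts about entropy, concentration, Bell numbers and the Johnson graph, they use the basic properties of the two dimensions from [1, 2] and the counting bounds in Proposition 2.3.

The formulas of Theorem 6.1 give the following values, which agree with every dimension-one entry of the census in [1].

| $n$ | $N_n(1,1)$ | $N_n(1,2)$ | $N_n(1,3)$ | $N_n(1,4)$ |
|---|---|---|---|---|
| 3 | 84 | 8 | 0 | 0 |
| 4 | 696 | 160 | 16 | 0 |
| 5 | 5968 | 2080 | 480 | 32 |
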